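# A Two-Half-Space Method for General Split Feasibility Problems without Bounded Subdifferentials

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the multiple-sets split feasibility problem with multiple output sets (MSSFPMOS) in real Hilbert spaces, the sets being sublevel sets of lower semi-continuous convex functions. The relaxed CQ algorithm of Taddele and Sriwongsa converges strongly to the minimum-norm solution if these functions are subdifferentiable everywhere and their subdifferentials are bounded on bounded sets. We show that it can fail without the second hypothesis, and we give a new self-adaptive algorithm that needs neither. The new algorithm projects onto the intersection of two half-spaces once per iteration. It uses function values, subgradients (or normals to the domain where no subgradient exists), and one point interior to the domains, which is arbitrary for real-valued functions. If a solution exists, the iterates converge strongly to the minimum-norm solution, with an explicit bound on the number of iterations. Up to absolute constants and an additive logarithm, this bound is optimal among deterministic first-order methods for each prescribed bound on the sensitivity of the minimum norm to a relaxation of the constraints. Under Slater's condition the error is $O(t^{-1/2})$, and it is $O(t^{-1})$ if the functions also have Lipschitz gradients near the solution.

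**Keywords:** Split feasibility problem; Minimum-norm solution; Half-space relaxation; Unbounded subdifferential; Rate of strong convergence

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $H,H_1,\dots,H_m$ be real Hilbert spaces and let $F_j:H\to H_j$ be bounded linear operators with adjoints $F_j^*$. Given closed convex sets $C_1,\dots,C_n\subseteq H$ and $Q_j\subseteq H_j$, the multiple-sets split feasibility problem with multiple output sets (MSSFPMOS) asks for a point of

$$\Omega:=\Big(\bigcap_{i=1}^nC_i\Big)\cap\Big(\bigcap_{j=1}^mF_j^{-1}(Q_j)\Big).\tag{1.1}$$

The case $n=m=1$ is the split feasibility problem of Censor and Elfving [6], a standard model for constrained inverse problems. The case $n=1$ was introduced by Reich et al. [20].

The CQ algorithm of Byrne [5] uses projections onto the given sets. Yang [23] avoided these projections for sublevel sets of convex functions,

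$$C_i=\{u\in H:c_i(u)\le0\},\qquad Q_j=\{v\in H_j:q_j(v)\le0\},\tag{1.2}$$

by passing, at the iterate $u_t$, to the half-spaces

$$C_i^t=\{u:c_i(u_t)+\langle\xi_i^t,u-u_t\rangle\le0\},\qquad Q_j^t=\{v:q_j(F_ju_t)+\langle\eta_j^t,v-F_ju_t\rangle\le0\},$$

where $\xi_i^t\in\partial c_i(u_t)$ and $\eta_j^t\in\partial q_j(F_ju_t)$. López et al. [16] made the stepsize independent of the operator norm, and Yu and Wang [24] intersected each half-space with the preceding one. Building on these works, Taddele and Sriwongsa [22] proposed the iteration

$$u_{t+1}=\sum_{i=1}^n\alpha_i^tP_{C_i^t\cap C_i^{t-1}}\Big((1-\sigma_t)\Big(u_t-\tau_t\sum_{j=1}^m\beta_jF_j^*r_j^t\Big)\Big),\tag{1.3}$$

where

$$r_j^t=(I-P_{Q_j^t\cap Q_j^{t-1}})F_ju_t,\qquad\tau_t=\frac{\rho_t\sum_j\beta_j\|r_j^t\|^2}{\big(\max\{\beta,\|\sum_j\beta_jF_j^*r_j^t\|\}\big)^2}.$$

Here $\alpha_i^t$ and $\beta_j$ are convex weights bounded away from zero, $\beta>0$, $\sigma_t\in(0,1)$ and $\rho_t\in(0,2)$, with $\sigma_t\to0$, $\sum_t\sigma_t=\infty$ and $\liminf_t\rho_t(2-\rho_t)>0$. Their main result [22, Theorem 3.2] states that $u_t\to P_\Omega0$ strongly if $\Omega\ne\emptyset$ and

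- **(D)** all $c_i$ and $q_j$ are subdifferentiable everywhere;
- **(B)** all $\partial c_i$ and $\partial q_j$ are bounded on bounded sets.

It gives no rate of convergence.

Both hypotheses are restrictive. Condition (D) excludes entropy and logarithmic constraints, even in $\mathbb R^N$. Condition (B) fails for some continuous convex functions on $\ell_2$, such as $\sum_kkx_k^{2k}$. Bauschke et al. [2] showed that the subgradient projector of this function lacks the demiclosedness property used in the usual convergence proofs, including those for outer approximation methods [9]. They recovered strong convergence, without a rate, by retaining *all* previous half-spaces.

Rates are known in Euclidean spaces. Pang [19] obtained the error $O(t^{-1/2})$ for Haugazeau's method [14] under a linear metric inequality. Barros et al. [1] obtained $O(t^{-\gamma/(4-2\gamma)})$ for Halpern's method under an error bound of Hölder exponent $\gamma$. For smooth problems, accelerated rates under such error bounds are available for penalty methods in bilevel optimization [7]. For non-Lipschitz convex minimization, rates in function values are known for the normalized subgradient method [13] and for the radial methods of Renegar [21] and Grimmer [12], which use a known interior point and a line search at each iteration. These last three methods do not select the minimum-norm solution. We are therefore led to the following question.

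**Question 1.1.** Can the minimum-norm solution of (1.1) be approximated strongly without (D) and (B), using only two half-spaces per iteration and no line search? Can this be done as fast, in the worst case, as for Lipschitz functions?

We answer both parts affirmatively for lower semi-continuous convex functions, provided that a point interior to their domains is known and that a normal to the domain is available wherever no subgradient exists. Under (D) these two provisos are automatic. Our results are as follows.

(1) A new algorithm converges strongly to $P_\Omega0$ if $\Omega\neq\emptyset$. Otherwise it stops or diverges in norm. It needs no operator norms and no parameter sequences (Theorem 3.4).

(2) It satisfies an explicit iteration bound without any constraint qualification. The bound depends on how much the minimum norm decreases when the constraints are relaxed. The Lipschitz constant is replaced by a quantity determined by one ball around the interior point (Theorem 3.4).

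(3) For each concave bound on this decrease, the iteration bound is optimal among deterministic first-order methods, up to absolute constants and an additive logarithm. The lower bound holds already for globally Lipschitz problems (Proposition 4.3).

(4) Under a Hölder error bound, we obtain the orders of [1, 19] in Hilbert spaces without (D) and (B). With exact projections, or with Lipschitz gradients near the solution, the same algorithm doubles these exponents (Corollary 3.6 and Remark 3.7).

(5) A change of algorithm is necessary. For every admissible choice of parameters, (1.3) fails on some problem that satisfies (D) and Slater's condition (Example 4.1).

Several ingredients are borrowed. One of our two half-spaces is Haugazeau's [14]. The averaging of iterates comes from accelerated level and Polyak minorant methods [15, 8, 10], and the distinction between serious and null steps comes from bundle methods [11]. The idea that an interior point can substitute for Lipschitz continuity is Renegar's [21]. What is new is to move the linearization point towards the interior point by an amount proportional to the current residual bound. Every step then either reduces that bound or produces a deep cut, however large the subgradient is (Lemma 3.3).

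Sect. 2 collects the auxiliary results. Sect. 3 presents and analyzes the algorithm. Sect. 4 contains the counterexamples and the lower bounds.

## 2. Preliminaries

We use the following notation:

- $a^+=\max\{a,0\}$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$;
- $P_S$ and $d(\cdot,S)$ are the metric projection onto, and the distance to, a non-empty closed convex set $S$;
- $\operatorname{dom}h=\{x:h(x)<+\infty\}$, and $\partial h$ is the subdifferential of $h$;
- "$\to$" and "$\rightharpoonup$" stand for strong and weak convergence.

**Definition 2.1.** An *outer normal* to a set $S$ at a point $v$ is a vector $a\ne0$ such that $\langle a,x-v\rangle\le0$ for all $x\in S$. The point $v$ need not belong to $S$.

**Lemma 2.2.** *(see [4]) Let $S\subseteq H$ be non-empty, closed and convex, and let $p=P_S0$. Then every $x\in S$ satisfies $\langle p,x-p\rangle\ge0$, or equivalently $\|x-p\|^2\le\|x\|^2-\|p\|^2$.*

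**Lemma 2.3.** *(see [4]) Let $h:H\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous. Then:*

*(1) $h$ is weakly lower semi-continuous;*

*(2) $h$ is continuous and subdifferentiable at every point of $\operatorname{int}\operatorname{dom}h$;*

*(3) if $\operatorname{int}\operatorname{dom}h\ne\emptyset$, then $\operatorname{dom}h$ has an outer normal at every $v\notin\operatorname{int}\operatorname{dom}h$.*

**Lemma 2.4.** *Let $\phi:H\to[0,+\infty]$ be convex and lower semi-continuous, with $\{\phi=0\}\ne\emptyset$. For $\varepsilon\ge0$ put*

$$p_\varepsilon=P_{\{\phi\le\varepsilon\}}0,\qquad\Delta(\varepsilon)=\|p_0\|^2-\|p_\varepsilon\|^2.\tag{2.1}$$

*Then $\Delta$ is non-decreasing and concave, $\lim_{\varepsilon\downarrow0}\Delta(\varepsilon)=\Delta(0)=0$, and $\|p_0-p_\varepsilon\|^2\le\Delta(\varepsilon)$.*

*Proof.* Monotonicity is clear, and the last inequality follows from Lemma 2.2. For $\lambda\in[0,1]$ we have $\phi(\lambda p_\varepsilon+(1-\lambda)p_{\varepsilon'})\le\lambda\varepsilon+(1-\lambda)\varepsilon'$. Hence $\varepsilon\mapsto\|p_\varepsilon\|^2$ is convex, and $\Delta$ is concave.

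Since $\|p_\varepsilon\|\le\|p_0\|$, there are $\varepsilon_k\downarrow0$ and $p\in H$ with $p_{\varepsilon_k}\rightharpoonup p$. Lemma 2.3 (1) gives $\phi(p)=0$. Thus $\|p_0\|\le\|p\|\le\liminf_k\|p_{\varepsilon_k}\|$, and the limit follows by monotonicity. ∎

**Lemma 2.5.** *Let $E:[0,\infty)\to[0,\infty)$ be concave with $E(0)=0$, and let $\varepsilon>0$. Suppose that $d_0\ge\dots\ge d_t\ge0$, and that $b_s\ge\varepsilon$ and $d_s\le E(b_s)$ for all $s<t$. Then*

$$\sum_{s<t}\frac{d_s-d_{s+1}}{b_s^2}\le\frac{2E(\varepsilon)}{\varepsilon^2}.$$

*Proof.* By concavity, $E(b)/b$ is non-increasing, so $d_s\le b_sE(\varepsilon)/\varepsilon$. If $E(\varepsilon)=0$, the sum vanishes. Otherwise,

$$b_s^{-2}\le\varepsilon^{-2}\min\{1,E(\varepsilon)^2/x^2\}\qquad\text{for }0<x\le d_s.$$

Integrate this inequality over $(d_{s+1},d_s)$, sum over $s$, and use $\int_0^\infty\min\{1,E(\varepsilon)^2/x^2\}\,dx=2E(\varepsilon)$. ∎

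## 3. The algorithm and its convergence analysis

We consider (1.1) with the sets (1.2) under the following assumptions.

**(A1)** The functions $c_i:H\to(-\infty,+\infty]$ and $q_j:H_j\to(-\infty,+\infty]$ are convex and lower semi-continuous. A point $z\in H$ is known such that $z\in\operatorname{int}\operatorname{dom}c_i$ and $F_jz\in\operatorname{int}\operatorname{dom}q_j$ for all $i,j$.

**(A2)** For each of these functions and each point, we can calculate the value and a subgradient. If no subgradient exists, we can calculate the value and an outer normal to the domain.

The point $z$ need not satisfy any constraint. The vectors required in (A2) exist by Lemma 2.3.

Define the residual

$$\phi(u)=\Big(\sum_{i=1}^n\big(c_i(u)^+\big)^2+\sum_{j=1}^m\big(q_j(F_ju)^+\big)^2\Big)^{1/2}.\tag{3.1}$$

It is convex, lower semi-continuous, and finite and continuous at $z$. Moreover, $\Omega=\{\phi=0\}$.

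With each $y\in H$ we associate an affine function $\ell$ with gradient $g$, called a *cut at $y$*.

*Type I.* Suppose that subgradients $\xi_i\in\partial c_i(y)$ and $\eta_j\in\partial q_j(F_jy)$ exist for all $i,j$. Put

$$g=\frac1{\phi(y)}\Big(\sum_{i=1}^nc_i(y)^+\xi_i+\sum_{j=1}^mq_j(F_jy)^+F_j^*\eta_j\Big),\qquad\ell(x)=\phi(y)+\langle g,x-y\rangle,$$

with $g=0$ if $\phi(y)=0$. If $\phi(y)>0$, the subgradient inequalities and the Cauchy–Schwarz inequality give

$$\ell(x)\le\frac1{\phi(y)}\Big(\sum_ic_i(y)^+c_i(x)^++\sum_jq_j(F_jy)^+q_j(F_jx)^+\Big)\le\phi(x),\qquad x\in\operatorname{dom}\phi.$$

*Type II.* Otherwise, (A2) provides an outer normal $a$, either to some $\operatorname{dom}c_i$ at $y$ or to some $\operatorname{dom}q_j$ at $F_jy$. Put $g=a$ or $g=F_j^*a$, respectively, and $\ell(x)=\langle g,x-y\rangle$. Then $\ell\le0$ on $\operatorname{dom}\phi$. The interiority in (A1) gives $\ell(z)<0$, so $g\ne0$.

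For both types, $\ell\le\phi$ on $H$.

---

**Algorithm 1:** A self-adaptive two-half-space method for the MSSFPMOS (1.1)

**Step 0.** Choose $b_0>0$ with $b_0\ge\phi(z)$. Put $u_0=0$, $w_0=z$, $k_0=1$ and $t=0$.

**Step 1.** Put $\theta_t=1/k_t$, $\mu_t=b_t/(4b_0)$ and

$$S_t(u)=(1-\theta_t)w_t+\theta_t\big((1-\mu_t)u+\mu_tz\big).$$

Compute a cut $\ell_t$, with gradient $g_t$, at $y_t=S_t(u_t)$.

**Step 2.** Let

$$K_t=\{x:\ell_t(x)\le0\},\qquad W_t=\{x:\langle u_t,x-u_t\rangle\ge0\}.$$

If $K_t\cap W_t=\emptyset$, stop. Otherwise compute

$$u_{t+1}=P_{K_t\cap W_t}0,\qquad y_t'=S_t(u_{t+1}).$$

**Step 3.** If

$$\min\{\phi(y_t),\phi(y_t')\}\le(1-\theta_t/2)\,b_t,\tag{3.2}$$

make a *serious step*: let $w_{t+1}\in\{y_t,y_t'\}$ attain this minimum, and put $b_{t+1}=(1-\theta_t/2)b_t$ and $k_{t+1}=k_t$.

Otherwise make a *null step*: put $w_{t+1}=w_t$, $b_{t+1}=b_t$ and $k_{t+1}=k_t+1$.

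Increase $t$ by one and go to Step 1.

---

**Remark 3.1.** An iteration uses at most one subgradient or normal, and two values, of each function. The projection in Step 2 is explicit. If $\ell_t(u_t)\le0$, then $u_{t+1}=u_t$. Otherwise, $u_{t+1}=-\ell_t(0)^+g_t/\|g_t\|^2$ if this point lies in $W_t$. In the remaining case both constraints are active, and

$$u_{t+1}=u_t-\frac{\ell_t(u_t)}{\|\tilde g_t\|^2}\tilde g_t,\qquad\tilde g_t=g_t-\frac{\langle g_t,u_t\rangle}{\|u_t\|^2}u_t.$$

If $g_t$ or $\tilde g_t$ vanishes when its norm is needed as a denominator, then $K_t\cap W_t=\emptyset$.

The following quantities appear only in the analysis. Since $\phi$ is continuous at $z$ and $\phi(z)<2b_0$, we may fix $r>0$ and $L$ such that

$$\phi\le2b_0\ \text{ on }B(z,r),\qquad L=b_0/r.\tag{3.3}$$

If $\phi$ is Lipschitz on $H$, any positive Lipschitz constant is an admissible $L$. When $\Omega\ne\emptyset$, we write $u^*=P_\Omega0$ and, with $\Delta$ from (2.1),

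$$E(\varepsilon)=\Delta(\varepsilon)+\frac{\|z\|^2}{b_0}\,\varepsilon.\tag{3.4}$$

By Lemma 2.4, $E$ is concave and non-decreasing, and $E(\varepsilon)\to E(0)=0$ as $\varepsilon\downarrow0$.

For the accelerated estimates only, we use one more condition.

**(S)** There are an open convex set $U\ni u^*$ and a constant $G>0$ such that $\frac12\phi^2$ is finite and differentiable on $U$, with a $G^2$-Lipschitz gradient.

**Lemma 3.2.** *Assume (A1) and (A2). As long as the iterates are defined,*

$$\Omega\subseteq K_t\cap W_t,\qquad\|u_{t+1}-u_t\|^2\le\|u_{t+1}\|^2-\|u_t\|^2,\tag{3.5}$$

$$\phi(w_t)\le b_t,\qquad\|w_t\|^2\le\|u_t\|^2+\frac{b_t}{b_0}\|z\|^2.\tag{3.6}$$

*Proof.* Since $\ell_t\le\phi$, we have $\Omega\subseteq K_t$. Also $W_0=H$, and $K_t\cap W_t\subseteq W_{t+1}$ by Lemma 2.2. The inclusion in (3.5) follows by induction. The inequality in (3.5) is a restatement of $u_{t+1}\in W_t$. In particular, $\{\|u_t\|\}$ is non-decreasing.

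Both inequalities in (3.6) hold for $t=0$ and are preserved by null steps. A serious step preserves the first by (3.2). For the second, the convexity of $\|\cdot\|^2$ gives

$$\begin{aligned}\|w_{t+1}\|^2&\le(1-\theta_t)\|w_t\|^2+\theta_t\|u_{t+1}\|^2+\theta_t\mu_t\|z\|^2\\&\le\|u_{t+1}\|^2+\Big(1-\frac{3\theta_t}4\Big)\frac{b_t}{b_0}\|z\|^2\le\|u_{t+1}\|^2+\frac{b_{t+1}}{b_0}\|z\|^2.\qquad∎\end{aligned}$$

The next lemma takes the place of hypothesis (B).

**Lemma 3.3.** *Assume (A1) and (A2), and let step $t$ be a null step. Then*

$$\|u_{t+1}-u_t\|\ge\frac{b_t}{4L}.\tag{3.7}$$

*If, in addition, $\Omega\neq\emptyset$, (S) holds and $y_t,y_t'\in U$, then*

$$\|u_{t+1}-u_t\|^2\ge\frac{k_tb_t^2}{4G^2}.\tag{3.8}$$

*Proof.* Since $\ell_t$ is affine,

$$\ell_t(y_t)=(1-\theta_t)\ell_t(w_t)+\theta_t\big[(1-\mu_t)\ell_t(u_t)+\mu_t\ell_t(z)\big].\tag{3.9}$$

We claim that $g_t\ne0$ and

$$(1-\mu_t)\ell_t(u_t)\ge\mu_tr\|g_t\|.\tag{3.10}$$

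Suppose first that the cut is of type I. As (3.2) fails, $\ell_t(y_t)=\phi(y_t)>(1-\theta_t/2)b_t>0$. On the other hand, $\ell_t(u_{t+1})\le0$, so $g_t\ne0$. By (3.6), $\ell_t(w_t)\le b_t$. Maximizing $\ell_t$ over $B(z,r)$ and using $\ell_t\le\phi$ and (3.3), we get $\ell_t(z)\le2b_0-r\|g_t\|$. Substituting these bounds into (3.9) gives

$$\frac{b_t}2<(1-\mu_t)\ell_t(u_t)+2\mu_tb_0-\mu_tr\|g_t\|.$$

Since $2\mu_tb_0=b_t/2$, this proves (3.10).

Suppose next that the cut is of type II. Then $g_t\ne0$ and $\ell_t(y_t)=0$. The set $\operatorname{dom}\phi$ contains $w_t$ and $B(z,r)$, so $\ell_t(w_t)\le0$ and $\ell_t(z)\le-r\|g_t\|$. Again (3.9) yields (3.10).

In both cases,

$$\|g_t\|\,\|u_{t+1}-u_t\|\ge\ell_t(u_t)-\ell_t(u_{t+1})\ge\ell_t(u_t)\ge\mu_tr\|g_t\|.$$

This is (3.7), because $\mu_tr=b_t/(4L)$.

Now assume (S) and $y_t,y_t'\in U$. A non-constant affine function that vanishes at $y_t$ cannot be non-positive on the open set $U\subseteq\operatorname{dom}\phi$. Hence the cut is of type I, and $g_t\in\partial\phi(y_t)$. As $\phi(y_t)>b_t/2>0$, the function $\phi$ is differentiable at $y_t$, and the gradient of $\frac12\phi^2$ there is $\phi(y_t)g_t$. The descent inequality for a function with Lipschitz gradient gives

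$$\phi(y_t)\phi(y_t')\le\tfrac12\phi(y_t)^2+\tfrac12\phi(y_t')^2\le\phi(y_t)\,\ell_t(y_t')+\tfrac{G^2}2\|y_t'-y_t\|^2.\tag{3.11}$$

We have $\|y_t'-y_t\|\le\theta_t\|u_{t+1}-u_t\|$. Moreover, $\ell_t(w_t)\le b_t$, $\ell_t(u_{t+1})\le0$ and $\ell_t(z)\le b_0$, so

$$\ell_t(y_t')\le(1-\theta_t)b_t+\theta_t\mu_tb_0=(1-3\theta_t/4)b_t.$$

Divide (3.11) by $\phi(y_t)>b_t/2$ and use the failure of (3.2) once more. We obtain

$$\Big(1-\frac{\theta_t}2\Big)b_t<\phi(y_t')\le\Big(1-\frac{3\theta_t}4\Big)b_t+\frac{G^2\theta_t^2}{b_t}\|u_{t+1}-u_t\|^2.$$

Since $\theta_t=1/k_t$, (3.8) follows. ∎

**Theorem 3.4.** *Assume (A1) and (A2), and let $L$ and $E$ be given by (3.3) and (3.4). Algorithm 1 has the following properties.*

*(1) If $\Omega=\emptyset$, then the algorithm stops or $\|u_t\|\to\infty$.*

*(2) If $\Omega\ne\emptyset$, then the algorithm does not stop, and both $\{u_t\}$ and $\{w_t\}$ converge strongly to $u^*=P_\Omega0$.*

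*(3) If $\Omega\ne\emptyset$ and $0<\varepsilon\le b_0$, then*

$$\phi(w_t)<\varepsilon,\qquad\|u_t-u^*\|^2\le E(\varepsilon),\qquad\|w_t-u^*\|^2\le4E(\varepsilon)\tag{3.12}$$

*for every*

$$t>2\ln\frac{b_0}\varepsilon+96\,\frac{L^2E(\varepsilon)}{\varepsilon^2}.\tag{3.13}$$

*(4) If $\Omega\neq\emptyset$ and (S) holds, there is $t_0\ge0$ such that, for all $0<\varepsilon\le b_0$, (3.12) holds for every*

$$t>t_0+2(t_0+1)\ln\frac{b_0}\varepsilon+20\,\frac{G\sqrt{E(\varepsilon)}}{\varepsilon}.\tag{3.14}$$

*One can take $t_0=0$ if $U\supseteq B(0,\max\{\|u^*\|,\|z\|\})$.*

*Proof.* We first show that $b_t\to0$ whenever the algorithm does not stop and $\{u_t\}$ is bounded. If not, the non-increasing sequence $\{b_t\}$ has a lower bound $b>0$. By (3.5) and (3.7), each null step increases $\|u_t\|^2$ by at least $b^2/(16L^2)$, so there are only finitely many null steps. From some index on, all steps are therefore serious with one and the same $\theta_t$. This forces $b_t\to0$, a contradiction.

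In this situation, (3.6) shows that $\{w_t\}$ is bounded and $\phi(w_t)\to0$. By Lemma 2.3 (1), a weak cluster point of $\{w_t\}$ belongs to $\Omega$. Since $\{\|u_t\|\}$ is non-decreasing, assertion (1) follows.

From now on let $\Omega\ne\emptyset$. By (3.5), the algorithm does not stop and $u^*\in W_t$. Hence

$$\|u_t-u^*\|^2\le d_t:=\|u^*\|^2-\|u_t\|^2,\qquad\|u_{t+1}-u_t\|^2\le d_t-d_{t+1}.\tag{3.15}$$

In particular, $\|u_t\|\le\|u^*\|$, and so $b_t\to0$. By (3.6),

$$\|p_{b_t}\|^2\le\|w_t\|^2\le\|u_t\|^2+\frac{b_t}{b_0}\|z\|^2.$$

It follows that $d_t\le E(b_t)$. By Lemma 2.2, it also follows that $\|w_t-p_{b_t}\|^2\le\|w_t\|^2-\|p_{b_t}\|^2\le E(b_t)$. Finally, $\|p_{b_t}-u^*\|^2\le E(b_t)$ by Lemma 2.4. Altogether,

$$\|u_t-u^*\|^2\le d_t\le E(b_t),\qquad\|w_t-u^*\|^2\le4E(b_t).\tag{3.16}$$

Since $E(b_t)\to0$, assertion (2) is proved. Moreover, (3.12) holds as soon as $b_t<\varepsilon$.

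Next, we estimate $k_t$. There are $k_t-1$ null steps before step $t$. By (3.7), (3.15), (3.16) and Lemma 2.5, applied with $b_t$ in place of $\varepsilon$,

$$k_t\le1+16L^2\sum_{s<t}\frac{d_s-d_{s+1}}{b_s^2}\le1+32L^2\,\frac{E(b_t)}{b_t^2}.\tag{3.17}$$

Suppose that (S) holds. Since $u_t,w_t\to u^*$ and $\mu_t\to0$, we have $y_t,y_t'\to u^*$. Choose $t_0$ such that $y_s,y_s'\in U$ for all $s\ge t_0$. All the points $y_s,y_s'$ are convex combinations of $z,u_0,u_1,\dots$, so $t_0=0$ is admissible in the case stated in (4).

For $t\ge t_0$, there are $k_t-k_{t_0}$ null steps $s\in[t_0,t)$, and their values $k_s$ are distinct positive integers. Thus (3.8) and Lemma 2.5 give

$$\frac{(k_t-k_{t_0})^2}2\le\sum_{\substack{t_0\le s<t\\ s\text{ null}}}k_s\le4G^2\sum_{s<t}\frac{d_s-d_{s+1}}{b_s^2}\le8G^2\,\frac{E(b_t)}{b_t^2}.$$

Since $k_s\le t_0+1$ for $s\le t_0$, we obtain, for all $t\geq 0$,

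$$k_t\le t_0+1+4G\Big(\frac{E(b_t)}{b_t^2}\Big)^{1/2}.\tag{3.18}$$

Finally, we count all steps. Both (3.17) and (3.18) have the form

$$k_s\le\kappa+A(b_s),\qquad A(b)=A_0\big(E(b)/b^2\big)^\nu,$$

with $(\kappa,A_0,\nu)=(1,32L^2,1)$ and $(t_0+1,4G,\frac12)$, respectively. As $E(b)/b$ is non-increasing, $A(b)\le A(\varepsilon)(\varepsilon/b)^\nu$ for $b\ge\varepsilon$.

Suppose that $b_t\ge\varepsilon$. The number of null steps before $t$ is then $k_t-1\le\kappa-1+A(\varepsilon)$. Each serious step $s<t$ satisfies

$$1=2k_s\,\frac{b_s-b_{s+1}}{b_s}\le2\int_{b_{s+1}}^{b_s}\Big(\kappa+A(\varepsilon)\Big(\frac\varepsilon b\Big)^\nu\Big)\frac{db}b,$$

because the integrand is decreasing. The intervals $(b_{s+1},b_s)$ are disjoint and lie in $[\varepsilon,b_0]$. Adding the two counts gives

$$t\le\kappa-1+2\kappa\ln\frac{b_0}\varepsilon+\Big(1+\frac2\nu\Big)A(\varepsilon).$$

For the two choices of $(\kappa,A_0,\nu)$, the right-hand side is that of (3.13) and of (3.14), respectively. Hence $b_t<\varepsilon$ for every larger $t$. This proves (3) and (4). ∎

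### 3.1. Corollaries

The first consequence is the conclusion of [22, Theorem 3.2], for Algorithm 1, with hypothesis (B) deleted. It covers in particular the problems of [20] and [6].

**Corollary 3.5.** *Let $c_i$ and $q_j$ be proper convex functions satisfying (D), with computable values and subgradients, and let $\Omega\ne\emptyset$. Then Algorithm 1 with $z=0$ converges strongly to $P_\Omega0$, and Theorem 3.4 (3) holds with $E=\Delta$.*

*Proof.* A proper function that is subdifferentiable everywhere is real-valued and lower semi-continuous. Hence (A1) and (A2) hold with $z=0$. ∎

We say that *Slater's condition* holds if some $\bar x\in H$ satisfies $c_i(\bar x)<0$ and $q_j(F_j\bar x)<0$ for all $i,j$. We say that an *error bound of exponent* $\gamma\in(0,1]$ holds if there is $\omega>0$ such that $d(x,\Omega)\le\omega\,\phi(x)^\gamma$ for all $x$ near $u^*$.

**Corollary 3.6.** *Assume (A1), (A2) and $\Omega\ne\emptyset$.*

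*(1) We have $\phi(w_t)=o(t^{-1/2})$. Under (S), $\phi(w_t)=o(t^{-1})$.*

*(2) Suppose that an error bound of exponent $\gamma$ holds, or that Slater's condition holds and $\gamma=1$. Then*

$$\|u_t-u^*\|+\|w_t-u^*\|=O\big(t^{-\gamma/(4-2\gamma)}\big).$$

*Under (S), the right-hand side can be replaced by $O\big(t^{-\gamma/(2-\gamma)}\big)$.*

*Proof.* (1) Fix $\delta>0$. Take $\varepsilon=\delta t^{-1/2}$ in (3.13), or $\varepsilon=\delta t^{-1}$ in (3.14). Since $E(\varepsilon)\to0$, the right-hand side is $o(t)$. Hence $\phi(w_t)<\varepsilon$ for all large $t$.

(2) We first show that $E(\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\downarrow0$. By Lemma 2.4, $p_\varepsilon\to u^*$. Under the error bound we therefore have $\|u^*\|\le\|p_\varepsilon\|+\omega\varepsilon^\gamma$ for small $\varepsilon$, and so $\Delta(\varepsilon)\le2\omega\|u^*\|\varepsilon^\gamma$.

Under Slater's condition, choose $s>0$ such that all constraint values at $\bar x$ are at most $-s$. Then $(sp_\varepsilon+\varepsilon\bar x)/(s+\varepsilon)\in\Omega$. By convexity, $\|u^*\|^2\le\|p_\varepsilon\|^2+\varepsilon\|\bar x\|^2/s$, so $\Delta(\varepsilon)=O(\varepsilon)$.

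Now take $\varepsilon=Mt^{-1/(2-\gamma)}$ in (3.13), or $\varepsilon=Mt^{-2/(2-\gamma)}$ in (3.14). For a sufficiently large constant $M$, the respective condition holds for all large $t$, and (3.12) gives the rates. ∎

**Remark 3.7.** Condition (S) holds in two common situations.

(1) Suppose that each $c_i$ has a Lipschitz gradient near $u^*$ and each $q_j$ has one near $F_ju^*$. The gradient of $\frac12\phi^2$ at $u$ is

$$\sum_ic_i(u)^+\nabla c_i(u)+\sum_jq_j(F_ju)^+F_j^*\nabla q_j(F_ju),$$

which is Lipschitz on a small ball around $u^*$.

(2) Suppose that $C_i$ and $Q_j$ are arbitrary non-empty closed convex sets with computable projections. Take $c_i=d(\cdot,C_i)$, $q_j=d(\cdot,Q_j)$ and $z=0$. The gradient of $\frac12\phi^2$ is $\sum_i(I-P_{C_i})+\sum_jF_j^*(I-P_{Q_j})F_j$. Hence (S) holds with $U=H$ and $G^2=n+\sum_j\|F_j\|^2$, and $t_0=0$.

The algorithm does not use $L$, $G$ or $\gamma$, and it need not know whether (S) holds.

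## 4. Examples and lower bounds

The comparisons in this section are analytical; we report no numerical experiments. The first two examples concern (1.3). In its first step we take $C_i^{-1}=H$ and $Q_j^{-1}=H_j$. The function in Example 4.1 is in the spirit of [3, Example 7.11], which was also used in [2].

**Example 4.1.** *For every $\{\sigma_t\}\subset(0,1)$ with $\sum_t\sigma_t=\infty$, there is a problem satisfying (D) and Slater's condition on which (1.3), started at $u_0=0$ with suitable subgradients, has $d(u_t,\Omega)\ge1/3$ for all $t$. This holds for all $\beta$ and $\{\rho_t\}$.*

Let $H=H_1=\ell_2$, with orthonormal basis $e_0,e_1,\dots$, and write $x^{(k)}=\langle x,e_k\rangle$. Take $n=m=1$, $F_1=I$, $q_1\equiv-1$ and $c_1=c$, where

$$c(x)=\sup_{k\ge1}\max\big\{1-x^{(0)}-x^{(k)},\ \psi_k(x^{(k)})\big\},\qquad\psi_k(s)=2\exp\big(M_k(s-\tfrac18)\big)-1.$$

The constants $M_k\ge24$ are chosen below. Whatever their values,

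$$\psi_k(s)\le1\iff s\le\tfrac18,\qquad\psi_k(s)<0\ \text{ if }s\le\tfrac1{16},\qquad0<\frac{\psi_k(s)}{\psi_k'(s)}<\frac1{M_k}\ \text{ if }\psi_k(s)>0.\tag{4.1}$$

The function $c$ is convex and lower semi-continuous. It is finite because $x^{(k)}\to0$. Hence (D) holds by Lemma 2.3 (2). Also $c(2e_0)<0$, and letting $k\to\infty$ shows that $x^{(0)}\ge1$ on $\Omega$. The iteration (1.3) becomes

$$u_{t+1}=P_{C^t\cap C^{t-1}}\big((1-\sigma_t)u_t\big).$$

It suffices to arrange that $u_t^{(0)}\le2/3$ for all $t$. As subgradient we always take the gradient of a function attaining the supremum that defines $c$.

We say that the index $T$ *opens cycle* $k$ if:

- $u_T$ has non-negative coordinates, $u_T^{(0)}\le1/4$, and $u_T^{(j)}=0$ for $j\ge k$;
- $c(u_T)=1-u_T^{(0)}$;
- $C^{T-1}=H$ if $k=1$, while for $k\ge2$ it is a half-space $\{x:x^{(k-1)}\le\text{const}\}$ containing $u_T$.

The index $0$ opens cycle $1$. Suppose that $T$ opens cycle $k$. By (4.1), $u_T^{(j)}\le1/8$ for $1\le j<k$. For $t\ge T+2$ put $\pi_t=\prod_{s=T+2}^{t-1}(1-\sigma_s)$. Let $T'$ be the first index with $\pi_{T'}\le1/8$, and define

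$$M_k=24/\min\{\sigma_s:T+2\le s<T'\}.$$

*Step $T$.* We take the subgradient $-e_0-e_k$, so that $C^T=\{x:x^{(0)}+x^{(k)}\ge1\}$. Let $a=(1-\sigma_T)u_T^{(0)}\in[0,\frac14]$. Projecting $(1-\sigma_T)u_T$ onto $C^T$ changes only the coordinates $0$ and $k$, which become $(1+a)/2$ and $(1-a)/2$. The resulting point lies in $C^{T-1}$, so it is $u_{T+1}$.

*Step $T+1$.* Since $u_{T+1}^{(k)}\ge3/8$, the supremum is attained by $\psi_k$. By (4.1),

$$C^{T+1}=\{x:x^{(k)}\le h\}\qquad\text{with}\quad\tfrac13\le h<\tfrac{1-a}2.$$

Let $v=(1-\sigma_{T+1})u_{T+1}$, and let $p$ agree with $v$ except that $p^{(0)}=1-h$ and $p^{(k)}=h$. Then $p$ lies on the boundaries of $C^T$ and $C^{T+1}$, and $p-v=\lambda(e_0+e_k)-\lambda'e_k$, where

$$\lambda=1-h-v^{(0)}>0,\qquad\lambda'=1-2h-(1-\sigma_{T+1})a>0.$$

These are the optimality conditions for the projection of $v$ onto $C^T\cap C^{T+1}$. Thus $u_{T+2}=p$.

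*The following steps.* Put $x_t=\pi_tp$ for $t\ge T+2$. For $j>k$ we have $\psi_j(x_t^{(j)})<0$. For $1\le j<k$ we have $\psi_j(x_t^{(j)})\le1$, and this value is negative when $\pi_th\le1/8$, since then $\pi_t\le3/8$ and $x_t^{(j)}\le3/64$. Consequently,

$$c(x_t)=\max\{\psi_k(\pi_th),\ 1-\pi_t(1-h)\}.$$

Let $T''$ be the first index $t\ge T+2$ at which the second term attains this maximum. Since $\psi_k(h)>1$ and $\pi_{T'}h\le1/16$, we have $T+2<T''\le T'$.

Suppose that $T+2\le t<T''$ and $u_t=x_t$. Then $C^t=\{x:x^{(k)}\le\pi_th-\delta_t\}$, where

$$0<\delta_t<1/M_k\le\sigma_t/24\le\sigma_t\pi_th.$$

Hence $(1-\sigma_t)u_t\in C^t$. This point also lies in $C^{t-1}$, which contains $u_t$ and is defined by an upper bound on $x^{(k)}$. Therefore $u_{t+1}=x_{t+1}$, and by induction $u_t=x_t$ up to $t=T''$.

At $T''$, (4.1) gives $\pi_{T''}h\le1/8$. Thus $u_{T''}^{(0)}=\pi_{T''}(1-h)\le2\pi_{T''}h\le1/4$, and $T''$ opens cycle $k+1$.

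The iterates up to $T''$ do not depend on the constants $M_j\geq 24$ with $j>k$, so the recursive choice of the $M_k$ is legitimate. Throughout each cycle $u_t^{(0)}\le2/3$, as required. In particular, no weak cluster point of $\{u_t\}$ is a solution. On the same problem, Algorithm 1 has error $O(t^{-1/2})$ by Corollary 3.6.

**Example 4.2.** Even under (B), the iteration (1.3) does not attain the rates of Corollary 3.6. Take $H=H_1=\mathbb R$, $n=m=1$, $F_1=I$, $c_1\equiv-1$ and $q_1(v)=1-v$. Then $u^*=1$, and both Slater's condition and (S) hold. The iterates of (1.3) satisfy

$$u_{t+1}\le u_t-\sigma_tu_t+2\beta^{-2}|u_t-1|^3.$$

If $\sum_t|u_t-1|^3$ were finite, then $u_t\to1$, and summing this inequality would give $\sum_t\sigma_t<\infty$. Hence no admissible parameters give an error $O(t^{-p})$ with $p>1/3$. Corollary 3.6 guarantees $O(t^{-1})$ for Algorithm 1.

We next turn to the optimality of (3.13) and (3.14). Let $H=H_1=\ell_2$ and $n=m=1$, and omit the indices. A *deterministic first-order method* knows $q$ and works in rounds. In round $s$ it submits $x_s\in H$ and receives $c(x_s)$, a subgradient of $c$ at $x_s$, and $Fx_s$. It then submits $v_s\in H_1$ and receives $F^*v_s$. Its queries and its output $\hat x$ may depend arbitrarily on the earlier answers.

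The proof below uses the classical constructions of Nemirovsky and Yudin [18] and Nemirovsky [17], scaled to a prescribed bound on $\Delta$.

**Proposition 4.3.** *Let $\bar E:[0,\infty)\to[0,\infty)$ be concave and non-decreasing with $\bar E(0)=0$, and let $\varepsilon,L,G>0$. Consider a deterministic first-order method that uses $N\ge1$ rounds.*

*(1) If $N=\lfloor L^2\bar E(\varepsilon)/(4\varepsilon^2)\rfloor$, there are a consistent problem with $L$-Lipschitz $\phi$ and $\Delta\le\bar E$, and a choice of subgradients, for which*

$$\phi(\hat x)\ge\varepsilon,\qquad\|\hat x-u^*\|^2\ge\bar E(\varepsilon)/8.$$

*(2) If $N=\big\lfloor G\sqrt{\bar E(\varepsilon)/32}\,/\varepsilon\big\rfloor$, there is a consistent problem satisfying $\Delta\le\bar E$ and (S), with $U=H$ and constant $G$, for which*

$$\phi(\hat x)\ge\varepsilon,\qquad\|\hat x-u^*\|^2\ge\bar E(\varepsilon)/16.$$

*Proof.* Put $D=2N$. We choose orthonormal systems $a_1,\dots,a_D\in H$ and $h_1,\dots,h_D\in H_1$ while the method runs, with $h_1$ fixed in advance. Once $x_s$ is submitted, we choose $a_s$ orthogonal to $x_1,\dots,x_s$ and, if $s\geq2$, $h_s$ orthogonal to $v_1,\dots,v_{s-1}$. At the end, for $i>N$, we choose $a_i$ orthogonal to $\hat x$ and to all $x_s$, and $h_i$ orthogonal to all $v_s$. Thus

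$$a_i\perp x_s\ \ (i\ge s),\qquad h_i\perp v_s\ \ (i>s),\qquad a_i\perp\hat x\ \ (i>N).\tag{4.2}$$

We shall use that $\bar E(\delta)\ge\bar E(\varepsilon)\min\{1,\delta/\varepsilon\}$ for $\delta\geq0$, and that $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

(1) Let $F=0$, $q\equiv-1$ and $c(x)=\max_{i\le D}(\varepsilon-L\langle a_i,x\rangle)$. By (4.2), the maximum at $x_s$ is attained at some $i\le s$. We return $-La_i$ for the least such $i$, so the answers involve only vectors already chosen.

Here $p_\delta=L^{-1}(\varepsilon-\delta)^+\sum_ia_i$. Hence

$$\Delta(\delta)\le\frac{4N\varepsilon^2}{L^2}\min\{1,\delta/\varepsilon\}\le\bar E(\delta).$$

By (4.2), $\phi(\hat x)\ge\varepsilon$ and $\|\hat x-u^*\|^2\ge N\varepsilon^2/L^2\ge\bar E(\varepsilon)/8$.

(2) Let $c\equiv-1$ and $q(v)=\|v-\varepsilon\sqrt D\,h_1\|$. With $a_0=0$ and $h_{D+1}=0$, put

$$Fx=\frac G2\sum_{i=1}^D\langle a_i-a_{i-1},x\rangle h_i,\qquad\text{so that}\qquad F^*v=\frac G2\sum_{i=1}^D\langle h_i-h_{i+1},v\rangle a_i.$$

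By (4.2), the answers in round $s$ involve only vectors with index at most $s$. Since $\|F\|\le G$, condition (S) holds on $H$. The minimum-norm solution is

$$u^*=\frac{2\varepsilon\sqrt D}G\sum_{i=1}^Da_i=F^*\lambda,\qquad\lambda=\frac{4\varepsilon\sqrt D}{G^2}\sum_{i=1}^D(D+1-i)h_i.$$

Thus $\|u^*\|^2=4D^2\varepsilon^2/G^2$ and $\|\lambda\|\le4D^2\varepsilon/G^2$. If $\phi(x)\le\delta$, then

$$\|u^*\|^2-\|x\|^2\le2\langle u^*,u^*-x\rangle=2\langle\lambda,Fu^*-Fx\rangle\le2\|\lambda\|\delta.$$

Consequently, $\Delta(\delta)\le32N^2\varepsilon^2G^{-2}\min\{1,\delta/\varepsilon\}\le\bar E(\delta)$.

Finally, $\langle F\hat x,\sum_ih_i\rangle=\frac G2\langle a_D,\hat x\rangle=0$. The Cauchy–Schwarz inequality then gives $\phi(\hat x)\ge\varepsilon$. By (4.2), $\|\hat x-u^*\|^2\ge8N^2\varepsilon^2/G^2\ge\bar E(\varepsilon)/16$. ∎

An iteration of Algorithm 1 takes two rounds, and $E=\Delta$ when $z=0$. On the classes defined by $\Delta\le\bar E$, the bounds (3.13) and (3.14), the latter with $t_0=0$, are therefore optimal up to absolute constants and the logarithmic term. We do not claim optimality on the smaller classes defined by an error bound.

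The last example shows that the word "interior" cannot be removed from (A1).

**Example 4.4.** Let $H=\mathbb R^3$, $n=m=1$ and $q_1\equiv-1$. For $a,b\in[0,1]$, let $c_1(x)=1-x^{(1)}$ on the ray $\{s(1,a,b):s\ge0\}$, and $c_1=+\infty$ elsewhere. This function is convex and lower semi-continuous, the known point $z=0$ lies in its domain, and $u^*=(1,a,b)$. The following answers to a query $y$ comply with (A2).

- If $y=0$, return the value $1$ and the subgradient $(-1,0,0)$.
- If $y\ne0$ and $y^{(1)}\le0$, return $+\infty$ and the outer normal $(-1,0,0)$.
- If $y^{(1)}>0$ and $\varrho:=y^{(3)}/y^{(1)}\ne b$, return $+\infty$ and the outer normal $\operatorname{sign}(\varrho-b)\,(-\varrho,0,1)$.

Given a deterministic method, we maintain a non-degenerate closed interval of candidates for $b$, initially $[0,1]$. At each query with $y^{(1)}>0$, we pass to a non-degenerate closed subinterval that excludes $\varrho$. This determines the answer.

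Let $b$ belong to all these intervals. The entire sequence of answers is then valid both for $a=0$ and for $a=1$. The method produces the same iterates on two problems with different minimum-norm solutions, so it fails on at least one of them.
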